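# Out-of-Order Feedback in Parallel Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Does it matter in which order parallel experiments finish? A queue with room for $B$ experiments is commonly treated like a feedback delay of $B$ rounds. We show that the two differ once running times depend on the action, and we determine by how much. For cumulative regret, an algorithm that resubmits pending experiments pays an additive cost of order $B\log\gamma_B$ for every kernel and every order of return, where $\gamma_B$ is the maximum information gain. The logarithm is absent under delay and unavoidable in a queue. For simple regret after $T$ experiments, the queue can conceal a fraction of about $e^{-T/B}$ of the domain, so the cost is set by an uncertainty principle. For Matérn-$\nu$ kernels in dimension $d$, linear speedup has a sharp threshold at $T/B=\frac{d}{2\nu+d}\log T$, whereas $T/B=2$ suffices under delay. For isotropic kernels with decreasing spectral density, we prove a dichotomy: as $B\to\infty$, either every fixed ratio $T/B>1$ gives vanishing regret or none does. The deciding condition is Krein's criterion for a stationary process to be determined by its past.

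**Keywords:** Gaussian process, asynchronous optimization, stragglers, regret bound, quasi-analyticity

## 1. Introduction

Parallel experiments rarely take equally long. A large model trains more slowly than a small one, and some runs hang and never report. If $B$ workers are kept busy, at most $B-1$ results are missing at any decision. However, the missing results need not be the most recent ones, and they may all concern the same part of the decision set.

Desautels et al. (2014, Section 3.1) describe such a queue alongside batches and fixed delays. They identify the number of pending observations as the quantity that controls regret in all three settings. Their formal model, though, delivers results in order of submission. This leaves two questions. Is a bounded queue really as easy as a bounded delay? If not, which property of the kernel determines the difference?

Our contributions are as follows:

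- We show that the GP-BUCB rule, run without initialization in a queue, suffers regret $\Omega(\sqrt{BT})$ on two actions for every non-decreasing choice of its confidence parameter.
- We give an algorithm, GP-RE, whose regret is the sequential bound plus a term of order $B\log\gamma_B$. For each fixed linear, Matérn or squared-exponential kernel, this improves to order $B$. The algorithm does not need to know $B$.
- We prove that the logarithm is necessary for every algorithm, in both the Bayesian and the frequentist setting, even when each action has a fixed running time.
- We bound the minimax simple regret above and below by the heights that functions of small support can reach. This yields the dichotomy and the Matérn threshold stated above. It also shows that the squared-exponential kernel keeps its sequential exponent for every fixed $T/B>1$.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 treats cumulative regret, Section 5 treats simple regret, and Section 6 concludes. Longer proofs are in the appendices.

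## 2. Related Work

We draw on three lines of research.

### 2.1 Bandits with Delayed Feedback

Joulani et al. (2013) obtain additive penalties that can reach the number of arms times the number of pending results. Lancewicki et al. (2021) allow arm-dependent delay distributions. Their phased algorithm keeps pulling under-observed arms, as ours does, and their upper bounds contain a logarithm of the number of arms. Those bounds depend on delay quantiles, which a bounded queue does not control.

Vakili et al. (2023) obtain an additive penalty in the mean delay for kernel bandits with action-independent delays. Closest to our work, Schlisselberg et al. (2026) prove a dimension-free penalty for linear bandits, proportional to the maximum number of pending results, under adversarial but arm-independent delays. Theorem 4 shows that arm independence cannot be dropped from such a result, and Theorem 3 gives the bound that holds without it.

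### 2.2 Parallel Bayesian Optimization

GP-BUCB (Desautels et al., 2014) extends GP-UCB (Srinivas et al., 2010) by hallucinating pending observations. Its guarantee costs either a factor $\exp(\gamma_{B-1})$ or an initial design of size superlinear in $B$. Kandasamy et al. (2018) use the same initialization for asynchronous Thompson sampling.

Sugiura et al. (2026) allow arbitrary pending sets of bounded size. Their cumulative bound has a multiplicative dependence on $B$, and their simple regret is evaluated with all $T$ results in hand. Takeno and Iwazaki (2026) remove the multiplicative factor for batch Thompson sampling without initialization. For action-dependent orders of return, we know of no earlier penalty that is linear in the queue size and logarithmic in the information gain. We also know of no lower bound separating queues from delays.

The elimination phases of GP-RE follow Li and Scarlett (2022), with the confidence bounds of Vakili et al. (2021).

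### 2.3 Stragglers in Distributed Computing

Duplicating slow tasks is standard practice (Dean and Ghemawat, 2008). The logarithmic overhead of balanced duplication, and its necessity against an adversary, are known for the Write-All problem (Kanellakis and Shvartsman, 1992; Buss et al., 1996). Lemma 2 is a version of that load-balancing argument. Coded computation replaces duplication by erasure codes (Lee et al., 2018). Section 5 can be read as determining when a kernel supplies such a code.

## 3. Problem Setting and Background

In round $t$, the algorithm submits an action $x_t\in D$, whose result is $y_t=f(x_t)+\varepsilon_t$. The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. Logarithms are natural, and $H_m=\sum_{i\le m}1/i$, with $H_0=0$.

### 3.1 The Problem: Queues and Delays

When choosing $x_t$, the algorithm has the results indexed by a set $O_t\subseteq\{1,\dots,t-1\}$, which grows with $t$. We compare two models:

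- In the *delay model*, $O_t\supseteq\{1,\dots,t-B\}$. This includes batches of size $B$.
- In the *queue model*, we require only that $t-1-|O_t|\le B-1$.

The sets $O_t$ are chosen by a *scheduler*, which may know $f$, the past actions and the returned results. It does not know the noise of pending results. Formally, each noise variable is drawn independently when its result is returned. A particular result may never arrive, so the algorithm cannot wait for it and acts in every round.

Our upper bounds hold for every scheduler. Our lower bounds use only *fixed running times*. Here each action has a duration, initially unknown to the algorithm. The first $B$ actions start at time zero on $B$ workers. Each completion returns one result and starts the next action on the freed worker. Simultaneous completions are processed in order of submission.

### 3.2 Kernels and Information Gain

Let $k$ be a kernel with $k(x,x)\le1$, and let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space (RKHS). We write $\mu$ and $\sigma^2$ for Gaussian process (GP) posterior means and variances, computed with noise variance $\sigma_n^2>0$. Define

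$$\gamma_t=\max_{z_1,\dots,z_t\in D}\tfrac12\log\det\big(I+\sigma_n^{-2}[k(z_i,z_j)]\big),\qquad \bar\gamma_t=\max\Big\{1,\frac{2\gamma_t}{\log(1+\sigma_n^{-2})}\Big\}.$$

Let $N_j$ be the greatest length of a sequence in which each point has posterior standard deviation above $2^{-j}$, given its predecessors. Set $N_j=1$ if there is no such sequence. Along any sequence of at most $t$ points, these variances sum to at most $\bar\gamma_t$ (Srinivas et al., 2010). Hence

$$\min\{N_j,t\}\le4^j\bar\gamma_t. \tag{1}$$

### 3.3 The GP-BUCB Rule in a Queue

GP-BUCB maximizes $\mu(x)+\beta_t^{1/2}\sigma(x)$, where $\mu$ uses the returned results and $\sigma$ uses all submitted actions. It thus regards an action as explored once experiments on it are under way. In a queue, no tuning makes this safe.

**Proposition 1** *Let $k$ be the identity kernel on two actions, with $\sigma_n=1$. Let $B\ge2$ and $T\ge4B$. For every positive non-decreasing sequence $\beta_t$, there are a scheduler and an $f$ with $\|f\|_k\le1$ for which GP-BUCB has $R_T\ge\sqrt{BT}/56$, even with noiseless results.*

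**Proof** After $n_i$ submissions, action $i$ has variance $1/(1+n_i)$. Put $t_0=\lceil T/2\rceil$.

Suppose that $\beta_{t_0}\le B/32$. Take $f=(3/4,1/2)$. Return the results of action 2 at once, and hold those of action 1 through round $t_0$. Action 1 is chosen at most once before action 2 is tried. After that, $\mu(2)\ge1/4$, so action 1 is chosen only if $1+n_1<16\beta_t\le B/2$. The schedule is therefore admissible, and $R_T\ge(t_0-B/2)/4\ge T/16$.

Otherwise, return every result at once and take $f=(\Delta,0)$ with $\Delta=\sqrt{B/T}/7$. If action 2 is chosen fewer than $T/8$ times, the last choice of action 1 occurs after round $t_0$, with $1+n_1>7T/8$ and $1+n_2\le T/4$. This requires

$$\Delta\ge\sqrt{B/(32T)}\,\big(2-\sqrt{8/7}\big)>\Delta,$$

a contradiction. Hence $R_T\ge\Delta T/8$. ∎

This does not contradict the theorems of Desautels et al. (2014). It shows that, in a queue, a multiplicative loss is a real feature of the uninitialized rule.

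## 4. The GP-RE Algorithm and Regret Bounds

Section 4.1 presents the algorithm, Section 4.2 bounds its regret, and Section 4.3 gives matching lower bounds.

### 4.1 GP-RE: An Overview

A queue can withhold any given result, but it cannot withhold many copies of many results. Algorithm 1 exploits this. It receives a list of $m$ *tasks*, each an action, and calls a task *open* until $q$ of its results have returned.

> **Algorithm 1** Resubmit$(z_1,\dots,z_m;q)$
>
> While some task is open, submit an open task with the fewest submissions, breaking ties by index.
>
> For each closed task $i$, record the average $\bar y_i$ of its first $q$ returned results.

**Lemma 2** *Suppose that Resubmit has made $n$ submissions and that $u$ tasks are open at the next decision. Then*

$$n\le mq+(B-1)\Big(1+\log\min\Big\{\frac{m}{\max\{u,1\}},\,B\Big\}\Big).$$

*In the delay model, $n\le mq+B-1$.*

**Proof** List the open tasks first, followed by the others in reverse order of closing. Suppose that the task in position $i$ was submitted $L_i\ge1$ times. Just before its last submission, at least $\max\{i,u\}$ tasks were open. Each had at least $L_i-1$ submissions and at most $q-1$ returns, so each had at least $L_i-q$ pending results. Thus

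$$L_i\le q+\left\lfloor\frac{B-1}{\max\{i,u\}}\right\rfloor.$$

Sum over $i$, noting that the floor vanishes for $i\ge B$.

In the delay model, the first $mq$ submissions include $q$ copies of every task. All of these have returned after $B-1$ more submissions. ∎

GP-RE (resubmission and elimination) uses hallucinated variances to plan a design, and then uses Resubmit to complete it.

> **Algorithm 2** GP-RE, with parameters $b$ and $q$
>
> Set $D_1=D$. For $j=1,2,\dots$, until $T$ actions have been submitted:
>
> 1. Repeatedly add a point of largest variance in $D_j$ to a list and update $\sigma$, until $\max_{D_j}\sigma\le2^{-j}$. Take at least one point.
> 2. Run Resubmit on this list.
> 3. Compute $\mu$, treating each average $\bar y_i$ as one observation.
> 4. Set $D_{j+1}=\{x\in D_j:\mu(x)\ge\max_{D_j}\mu-2b\,2^{-j}\}$.

Surplus results are ignored.

### 4.2 General Regret Bound

The cost of the queue is measured by

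$$\Lambda_B=1+\sum_{j\ge1}2^{-j}\log\min\{N_j,B\}\ \le\ 4+\log\bar\gamma_B,$$

where the inequality follows from (1).

**Theorem 3** *Let $D$ be finite, let $\delta\in(0,1)$, and put $\alpha=2\log(2|D|T/\delta)$. Run GP-RE in either of the following cases.*

*Case 1: $f\sim\mathcal{GP}(0,k)$ and the noise is $\mathcal N(0,\sigma_n^2)$. Use $b=\sqrt\alpha$ and $q=1$, and condition on the designs of all phases so far.*

*Case 2: $\|f\|_k\le1$ and the noise is i.i.d., centered and $\sigma_n$-sub-Gaussian. Use $b=2$ and $q=\lceil\alpha\rceil$, and restart from the prior in each phase.*

*Then, for every scheduler, with probability at least $1-\delta$,*

$$R_T\le23\,b\sqrt{qT\bar\gamma_T}+8\,b\,(B-1)\Lambda_B.$$

*In the delay model, $\Lambda_B$ may be replaced by $1$.*

**Proof** See Appendix A. ∎

In both cases, the first term has the sequential order $\sqrt{\alpha T\bar\gamma_T}$. If $\bar\gamma_t\le At^{1-c}$ for some $c>0$, then (1) gives $N_j^c\le4^jA$, and so

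$$\Lambda_B\le1+\log(16A)/c.$$

The second term is then $O(bB)$. This covers the three kernel families of Desautels et al. (2014, Table 1), whose initial design has size $B^{1+\Omega(1)}$ in the Matérn case.

In Case 2, a compact domain can be replaced by a $1/T$-net in the metric $\|k(x,\cdot)-k(x',\cdot)\|_k$. This adds at most $1$ to the regret, and the size of the net affects only the first term.

### 4.3 The Logarithm Is Necessary

Let $h(m)$ be the supremum of $\min_i\|g_i\|_\infty$ over functions $g_1,\dots,g_m$ with $\|g_i\|_k\le1$ whose supports $\{g_i\ne0\}$ are disjoint.

**Theorem 4** *The following statements hold for every algorithm, with fixed running times in $[1,em]$.*

*(a) For every kernel, $m\ge2$ and $T\ge B$, the supremum of $\mathbb ER_T$ over $\|f\|_k\le1$ and the running times is at least*

$$h(m)\Big(\tfrac14\min\{T,B\log m\}-B\Big).$$

*(b) Let $f\sim\mathcal{GP}(0,k)$ for the identity kernel on $m$ actions, with $m$ sufficiently large and $T\ge B\log m$. There are running times, increasing in $f(x)$, for which $\mathbb ER_T\ge cB(\log m)^{3/2}$. Here $c>0$ is an absolute constant.*

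**Proof** See Appendix B. ∎

For example, take the identity kernel on $m$ actions, with $\sigma_n=1$, $B=m^3$ and $T=m^4$. Then $h(m)=1$ and $\log\gamma_B\asymp\log m$. With $\delta=T^{-2}$, the first term of Theorem 3 is $o(B)$. In both cases, the optimal expected regret is therefore $\Theta(bB\log\gamma_B)$ in a queue and $O(bB)$ under delay.

The lower bounds also hold if workers may idle, provided that each unit of idle time counts as a round with payoff zero. Idling then behaves like an action outside all the cells in the proof.

## 5. Simple Regret: What a Queue Can Conceal

Now let $D$ be a compact metric space, let $k$ be continuous, and let the noise be $\mathcal N(0,\sigma_n^2)$. After $T$ rounds, the algorithm sees the results in $O_{T+1}$ and recommends a point $\hat x$. Define

$$r^*(T,B)=\inf_{\text{algorithms}}\ \sup_{\|f\|_k\le1,\ \text{schedulers}}\mathbb E\big[\max f-f(\hat x)\big].$$

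The ratio $\rho=T/B$ is the number of experiments per worker. *Linear speedup* means that $r^*(T,B)$ has the same exponent in $T$ as $r^*(T,1)$.

### 5.1 General Bounds

For a Borel probability measure $\pi$ on $D$, let

$$\omega_\pi(v)=\sup\{\|g\|_\infty:\ \|g\|_k\le1,\ \pi(g\ne0)\le v\}.$$

Both $h(m)$ and $\omega_\pi(1/m)$ measure how tall a function can be when it occupies a fraction $1/m$ of the domain. They satisfy $h(m)\le\omega_\pi(1/m)$.

**Theorem 5** *(a) For all $T\ge B$, with $\rho=T/B$,*

$$r^*(T,B)\ge\frac{h(\lceil e^{\rho+2}\rceil)}{2\rho+4}.$$

*(b) For every $\pi$ and every fixed $\rho>1$,*

$$\limsup_{B\to\infty}r^*(\lceil\rho B\rceil,B)\le4\,\omega_\pi(e^{1-\rho}).$$

**Proof** See Appendices B and C.1. ∎

Thus each further experiment per worker shrinks the region that can be concealed by a factor $e$. Whether that region matters depends on the kernel.

### 5.2 Which Kernels Tolerate Stragglers

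Let $D=[0,1]^d$ and $k(x,x')=\int e^{\mathrm i\xi\cdot(x-x')}S(|\xi|)\,d\xi$.

**Theorem 6** *Suppose that $S$ is non-increasing and that $S(r)=O(r^{-d-\epsilon})$ as $r\to\infty$, for some $\epsilon>0$. Put*

$$J=\int_1^\infty\frac{\log(1/S(r))}{r^2}\,dr.$$

*(a) If $J=\infty$, then $r^*(\lceil\rho B\rceil,B)\to0$ as $B\to\infty$, for every $\rho>1$.*

*(b) If $J<\infty$, then $\inf_Br^*(\lceil\rho B\rceil,B)>0$ for every $\rho\ge1$.*

**Proof** See Appendix C.2. ∎

For $d=1$ and positive $S$, the condition $J=\infty$ is Krein's (1945) criterion for the process to be perfectly predictable from its past. Squared-exponential and rational quadratic kernels satisfy it, and Matérn kernels do not. Infinite smoothness is not enough: $S(r)\propto\exp(-r^a)$ falls under (b) for $0<a<1$ and under (a) for $a\ge1$.

### 5.3 Rates for Common Kernels

**Theorem 7** *Let $D=[0,1]^d$. Constants may depend on the kernel and on $\sigma_n$.*

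*(a) For the Matérn-$\nu$ kernel and all $T\ge\max\{B,2\}$, with $\rho=T/B$,*

$$c\Big(\frac{e^{-\nu\rho/d}}{\rho}+T^{-\frac{\nu}{2\nu+d}}\Big)\le r^*(T,B)\le C\Big(e^{-\nu\rho/d}+T^{-\frac{\nu}{2\nu+d}}\log T\Big).$$

*In the delay model with $T\ge2B$, the upper bound holds without the exponential term.*

*(b) For the squared-exponential kernel and every fixed $\rho>1$,*

$$r^*(\lceil\rho B\rceil,B)\le B^{-1/2+o(1)}.$$

**Proof** See Appendices C.3 and C.4. ∎

In particular, if $T/B=(\theta+o(1))\log T$, the Matérn rate is

$$r^*(T,B)=T^{-\min\{\nu\theta/d,\ \nu/(2\nu+d)\}+o(1)}.$$

Table 1 summarizes the consequences.

| Kernel | Sequential exponent | Delay model | Queue model |
|---|---|---|---|
| Matérn-$\nu$ | $\nu/(2\nu+d)$ | $2$ suffices | threshold at $\frac{d}{2\nu+d}\log T$ |
| Squared-exponential | $1/2$ | any constant above $1$ | any constant above $1$ |

Table 1: Experiments per worker needed for linear speedup.

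## 6. Conclusions

The number of pending observations does not by itself determine the difficulty of parallel optimization. For cumulative regret, reordering multiplies the additive penalty by $\log\gamma_B$ in the worst case, and resubmission attains this cost. For simple regret, reordering can change the exponent of convergence. Among the isotropic kernels considered here, boundedly many experiments per worker suffice exactly when Krein's integral diverges.

Theorem 3 is tight in the worst case over kernels, though not necessarily for each kernel. Our simple regret results concern the RKHS setting. Running times that depend on the observation noise bias the returned results, and are not covered.

## Appendix A. Proof of Theorem 3

**Removing the scheduler.** Attach an i.i.d. noise sequence to each pair of a phase and a task index. Use its $r$th term for the $r$th returned result of that task. This has the law specified in Section 3.1. Under this coupling, the designs, averages and sets $D_j$ are functions of $f$ and the noise sequences alone. The scheduler affects only how the phases are executed.

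**Confidence bounds.** In Case 1, each design is a function of the earlier recorded observations. Thus $\mu$ and $\sigma$ at the end of a phase describe the exact posterior given those observations and the current ones. For each $x$,

$$\Pr\{|f(x)-\mu(x)|>b\sigma(x)\}\le2e^{-\alpha/2}. \tag{2}$$

The same bound holds for the prior.

In Case 2, condition on the earlier phases, which fix the design. Write $\mu(x)=\sum_i\lambda_i\bar y_i$. The posterior formulas give

$$\sigma^2(x)=\Big\|k(x,\cdot)-\sum_i\lambda_ik(z_i,\cdot)\Big\|_k^2+\sigma_n^2\|\lambda\|_2^2.$$

The bias of $\mu(x)$ is therefore at most $\sigma(x)$. Its noise is sub-Gaussian with parameter $\sigma(x)/\sqrt q$. Since $q\ge\alpha$, (2) holds again. Also, $|f|\le1$.

By a union bound, with probability at least $1-\delta$ we have $|f|\le b$ on $D$, and $|f-\mu|\le b2^{-j}$ on $D_j$ after each phase $j\le T-1$. On this event, no maximizer of $f$ is eliminated, and every point of $D_{j+1}$ has regret at most $4b2^{-j}$. There are at most $T$ phases, so every action in phase $j$ has regret at most $8b2^{-j}$.

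**Counting actions.** Let phase $j$ contain $T_j$ actions. Let $m_j$ be the number of its tasks submitted at least once. These tasks form a prefix of the design. Conditioning on earlier phases only lowers variances, so in both cases

$$m_j\le\min\{N_j,T\}\le4^j\bar\gamma_T.$$

If some task was never submitted, then $T_j=m_j$. Otherwise Lemma 2 applies with $m=m_j$. Either way, we can write $T_j=T_j'+T_j''$ with non-negative terms satisfying

$$T_j'\le q4^j\bar\gamma_T,\qquad T_j''\le(B-1)(1+\log\min\{N_j,B\}).$$

It follows that $\sum_j2^{-j}T_j''\le(B-1)\Lambda_B$. In the delay model, $T_j''\le B-1$ instead.

For any $w>0$, splitting the sum at $2^j=w$ gives

$$\sum_j2^{-j}T_j'\le2q\bar\gamma_Tw+T/w.$$

The minimum over $w$ is $2\sqrt{2qT\bar\gamma_T}$. Multiply by $8b$ and use $16\sqrt2<23$. ∎

## Appendix B. Lower Bounds

Take $m$ disjoint subsets of $D$, called *cells*, and rank them uniformly at random. For a parameter $a>0$, give the cell of rank $j$ the running time

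$$\tau_j=\exp\big(a(H_m-H_{j-1})\big).$$

Rank 1 is the slowest. Actions outside the cells take time $\tau_{m+1}=1$.

The function $f$ may depend on the ranking, subject to one condition. For every $j$, permuting the ranks of the $j$ slowest cells must leave $f$ unchanged outside those cells.

Let $s_t$ be the time at which action $t$ starts. The recommendation, if any, is made at time $s_{T+1}$.

**Lemma 8** *Let $T\ge B$ and $1\le\ell\le m$. Let $n$ be the number of actions $t\le T$ with $s_t<\tau_\ell$, and let $p=\Pr\{s_{T+1}\ge\tau_\ell\}$. Then*

$$\Big(1+\frac{\log2}{a}\Big)\mathbb En\ge p\,B\,(H_m-H_{\ell-1}).$$

**Proof** Let $e_t$ be the time at which action $t$ ends, and put

$$Z_t=\frac1a\log\frac{e_t}{\max\{s_t,1\}}\ge0.$$

Fix the algorithm's randomness and the noise, indexed by order of return. Consider the event that exactly $j\ge1$ cells have running time greater than $s_t$. None of these cells has returned a result by time $s_t$. Permuting their ranks therefore preserves this event, $s_t$ and $x_t$. On the event, we also have $\max\{s_t,1\}\ge\tau_{j+1}$.

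If $x_t$ lies outside these cells, then $Z_t\le(\log2)/a$. Otherwise, by the symmetry just noted, its rank $i$ is conditionally uniform on $\{1,\dots,j\}$. Since $e_t\le2\tau_i$,

$$Z_t\le\frac{\log2}{a}+H_j-H_{i-1},\qquad\text{and}\qquad\frac1j\sum_{i=1}^j(H_j-H_{i-1})=1.$$

Summing over $j\ge\ell$ and $t\le T$ gives

$$\mathbb E\sum_{t\le T:\,s_t<\tau_\ell}Z_t\le\Big(1+\frac{\log2}{a}\Big)\mathbb En.$$

The terms belonging to one worker telescope. If $s_{T+1}\ge\tau_\ell$, each worker's last action started before $\tau_\ell$ ends at or after $\tau_\ell$. Each worker then contributes at least $a^{-1}\log\tau_\ell=H_m-H_{\ell-1}$. ∎

**Proof of Theorem 4** Take $a=1$, so that all running times lie in $[1,em]$. If $s_{T+1}<\tau_\ell$, then $n=T$. Thus $\mathbb En\ge(1-p)T$, and Lemma 8 gives

$$\mathbb En\ge\tfrac14\min\{T,\ B(H_m-H_{\ell-1})\}. \tag{3}$$

At most $B$ of these $n$ actions lie in the $\ell$ slowest cells, because each such action occupies its worker until time $\tau_\ell$ or later.

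For (a), take a family $g_1,\dots,g_m$ as in the definition of $h(m)$, with signs chosen so that $\sup g_i=\|g_i\|_\infty$. Use their supports as cells, and let $f$ be the function belonging to the slowest cell. Every action outside that cell has regret at least $\min_i\|g_i\|_\infty$. Apply (3) with $\ell=1$, and take the supremum over families.

For (b), let each action be a cell, ranked by its value of $f$. Conditionally on the sorted values $v_1>\dots>v_m$, the ranking is uniform and the condition on $f$ holds. Take $\ell=\lceil\sqrt m\rceil$. For large $m$, we have $H_m-H_{\ell-1}\ge\frac13\log m$. Hence (3) gives

$$\mathbb ER_T\ge B\big(\tfrac1{12}\log m-1\big)\,\mathbb E[v_1-v_\ell].$$

We have $\mathbb Ev_1=(1+o(1))\sqrt{2\log m}$. For $\lambda>0$, Jensen's inequality gives

$$\ell\,e^{\lambda\mathbb Ev_\ell}\le\mathbb E\sum_ie^{\lambda v_i}=me^{\lambda^2/2}.$$

Optimizing over $\lambda$ yields $\mathbb Ev_\ell\le\sqrt{2\log(m/\ell)}\le\sqrt{\log m}$, which completes the proof. ∎

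**Proof of Theorem 5(a)** Take $m=\lceil e^{\rho+2}\rceil$, $a=\rho$ and $\ell=1$. Use the cells from Theorem 4(a), and let $f=\pm g$, where $g$ belongs to the slowest cell. Since $n\le T$, Lemma 8 gives $p\le(\rho+1)/(\rho+2)$.

With probability at least $1/(\rho+2)$, therefore, the recommendation is made before time $\tau_1$. On this event it is the same for both signs. Its two regrets sum to $\max g-\min g$. This is at least $\|g\|_\infty$, because $g$ vanishes on the other cells. Average over the sign and take the supremum over families. ∎

## Appendix C. Simple Regret Bounds

All upper bounds use one procedure. Run Resubmit on points $z_1,\dots,z_m$ for $T$ rounds, acting arbitrarily if it finishes early. Choose $\hat f$ in the RKHS unit ball to minimize the largest value of $|\hat f(z_i)-\bar y_i|$ over closed tasks. Recommend a maximizer of $\hat f$. The minimizer $\hat f$ exists because the unit ball is compact in $C(D)$.

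Couple the noise as in Appendix A. Let $\eta$ be the largest absolute average of the first $q$ noise variables, over all $m$ tasks. Put $g=(f-\hat f)/2$. Then

$$\|g\|_k\le1,\qquad|g(z_i)|\le\eta\ \text{ at closed tasks},\qquad\max f-f(\hat x)\le4\|g\|_\infty. \tag{4}$$

Moreover, $\mathbb E\eta\le\sigma_n\sqrt{2\log(2m)/q}$.

For stationary kernels, we use the standard description of the unit ball. It consists of the restrictions to $D$ of the real functions

$$g(x)=\int e^{\mathrm i\xi\cdot x}\psi(\xi)S(|\xi|)\,d\xi\qquad\text{with}\qquad\int|\psi(\xi)|^2S(|\xi|)\,d\xi\le1. \tag{5}$$

### C.1 Proof of Theorem 5(b)

Choose a sequence $z_1,z_2,\dots$ whose empirical measures converge weakly to $\pi$. Take $m=q=\lfloor B^{1/3}\rfloor$. By Lemma 2, the fraction of open tasks at the end is at most

$$v_B=\exp(1-\rho+mq/B),$$

which tends to $e^{1-\rho}$. Also, $\eta\le q^{-1/3}$ with probability tending to one.

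Let $w_B$ be the supremum of $\|g\|_\infty$ over functions in the unit ball with $|g(z_i)|\le q^{-1/3}$ for all but $v_Bm$ indices. The regret never exceeds $2$. By (4), it therefore suffices to show that $\limsup w_B\le\omega_\pi(e^{1-\rho})$.

Take near-maximizers along a subsequence that attains the limit superior. Pass to a further subsequence converging uniformly to some $g$ in the unit ball. For each $\epsilon>0$, the closed set $\{|g|\le\epsilon\}$ eventually has empirical mass at least $1-v_B$. The portmanteau theorem gives $\pi(|g|\le\epsilon)\ge1-e^{1-\rho}$. Letting $\epsilon\downarrow0$ shows that $\pi(g\ne0)\le e^{1-\rho}$. ∎

### C.2 Proof of Theorem 6

**Part (a).** We use the following theorem of Beurling (see Koosis, 1988, Chapter VII). Let $\zeta$ be a finite complex measure on $\mathbb R$ with

$$\int_1^\infty\frac{\log|\zeta|([r,\infty))}{r^2}\,dr=-\infty.$$

If the Fourier transform of $\zeta$ vanishes on a set of positive Lebesgue measure, then $\zeta=0$.

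Choose $\vartheta\in(0,1)$ with $(1-\vartheta)(d+\epsilon)>d$. For $g$ as in (5) and $r\ge1$, the Cauchy–Schwarz inequality and monotonicity of $S$ give

$$\int_{|\xi|\ge r}|\psi|S\le\Big(S(r)^\vartheta\int_{|\xi|\ge1}S^{1-\vartheta}\Big)^{1/2}\le C\,S(r)^{\vartheta/2}.$$

The restriction of $g$ to any line is the Fourier transform of a measure whose tails obey this bound. Since $J=\infty$, Beurling's theorem applies on every line.

Suppose that $g$ vanishes on a set of positive volume, and fix $x$. By polar coordinates, some line through $x$ meets that set in positive length. Hence $g(x)=0$. For Lebesgue measure $\pi$, we conclude that $\omega_\pi(v)=0$ whenever $v<1$. Apply Theorem 5(b).

**Part (b).** By Theorem 5(a), it suffices to show that $h(m)>0$ for every $m$. We use the classical infinite convolution (Ingham, 1934). Since $J<\infty$, the function $S$ is positive. Put

$$n_j=jd+\big\lceil\max\{0,\ \log(1/S(\sqrt d\,2^{j+1}))\}\big\rceil.$$

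Monotonicity of $S$ and finiteness of $J$ imply that $\sum_jn_j2^{-j}<\infty$.

For each $j\ge j_0$, take $n_j$ independent vectors uniform on $[-e2^{-j},e2^{-j}]^d$, and add all of these vectors. The characteristic function $G$ of the sum satisfies $|G(\xi)|\le e^{-n_j}$ whenever $j\ge j_0$ and $\|\xi\|_\infty\ge2^j$. On the shell $2^j\le\|\xi\|_\infty<2^{j+1}$, we therefore have $|G|^2/S\le e^{-2jd}$. This shell has volume at most $2^{(j+2)d}$, so $\int|G|^2/S<\infty$.

By (5), the density of the sum is a nonzero element of the RKHS on $\mathbb R^d$. It is supported in a cube of half-side $e\sum_{j\ge j_0}n_j2^{-j}$. For large $j_0$, we can place $m$ disjoint translates inside $D$ and normalize them. ∎

### C.3 Proof of Theorem 7: Matérn Kernel

Here $S(r)\asymp(1+r^2)^{-\nu-d/2}$.

**Lower bound.** Fix a smooth, compactly supported $\chi\ne0$. By Fourier scaling, the functions $s^\nu\chi((x-z)/s)$ have uniformly bounded RKHS norm for $0<s\le1$. Hence $h(m)\ge cm^{-\nu/d}$, and Theorem 5(a) gives the first term.

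Scarlett et al. (2017) show that even with immediate feedback, worst-case expected simple regret at most $\epsilon$ requires $T=\Omega(\epsilon^{-2-d/\nu})$ for small $\epsilon$. This gives the second term.

**Upper bound.** Use the grid $\{1/n,\dots,1\}^d$ with $n>\lceil\nu\rceil$, so that $m=n^d$. For $x\in D$, tensor Lagrange interpolation on a nearby block gives weights $\lambda_i$ that reproduce polynomials of degree $\lceil\nu\rceil$. They satisfy $\sum_i|\lambda_i|\le C$ and use only nodes within $C/n$ of $x$. By Taylor's theorem,

$$\Big|1-\sum_i\lambda_ie^{\mathrm i\xi\cdot(z_i-x)}\Big|\le C\min\{1,|\xi|/n\}^{\lceil\nu\rceil+1}.$$

The square of the right side integrates against $S$ to $O(n^{-2\nu})$. By (5), $|g(x)-\sum_i\lambda_ig(z_i)|\le Cn^{-\nu}$. If all tasks close, (4) bounds the expected regret by

$$C\Big(m^{-\nu/d}+\sqrt{\log(2m)/q}\Big). \tag{6}$$

Put $Q=T/(2+2\log T)$ and $\bar m=\min\{e^{\rho-2},Q^{d/(2\nu+d)}\}$. If $\bar m<(\lceil\nu\rceil+1)^d$, the claim holds by enlarging $C$. Otherwise, let $m$ be the largest $d$th power not exceeding $\bar m$, and let $q=\lfloor Q/m\rfloor$.

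We check that $mq+B(1+\log m)\le T$:

- If $\rho\le2+2\log T$, then $Q\le B$ and $1+\log m\le\rho-1$.
- Otherwise, both summands are at most $T/2$.

By Lemma 2, all tasks close. Substitution in (6) gives the stated bound.

In the delay model with $T\ge2B$, omit $e^{\rho-2}$ from $\bar m$. All tasks still close, because $mq+B\le T$. ∎

### C.4 Proof of Theorem 7: Squared-Exponential Kernel

We first prove an elementary Remez-type bound. Suppose that a polynomial $P$ has degree less than $L$ in each variable. If $|P|\le\epsilon$ on a fraction at least $dL/n$ of the grid $\{1/n,\dots,1\}^d$, then

$$\|P\|_\infty\le e^{2dn}\epsilon\quad\text{on }[0,1]^d. \tag{7}$$

For $d=1$, interpolate at $L$ good nodes. The absolute Lagrange weights sum to at most

$$\sum_{i=0}^{L-1}\frac{n^{L-1}}{i!\,(L-1-i)!}=\frac{(2n)^{L-1}}{(L-1)!}\le e^{2n}.$$

For $d>1$, a fraction at least $(d-1)L/n$ of the grid lines parallel to the last axis contain $L$ good nodes. On these lines, $|P|\le e^{2n}\epsilon$ throughout $D$. Fix the last coordinate and apply induction.

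Now put $c_0=1-e^{-(\rho-1)/2}$, and choose

$$L=\Big\lceil\frac{2\log B}{\log\log B}\Big\rceil,\qquad n=\lceil dL/c_0\rceil,\qquad m=n^d,\qquad q=\Big\lfloor\frac{(\rho-1)B}{2m}\Big\rfloor.$$

By Lemma 2, a fraction at least $c_0\ge dL/n$ of the tasks close.

Let $P$ be the Taylor polynomial of $g$ at the origin, of total degree $L-1$. Since $S$ is Gaussian, (5) gives

$$\|g-P\|_\infty\le\frac1{L!}\Big(\int(\sqrt d\,|\xi|)^{2L}S(|\xi|)\,d\xi\Big)^{1/2}\le(C/L)^{L/2}=B^{-1+o(1)}.$$

As $n=o(\log B)$, (4) and (7) imply that

$$\|g\|_\infty\le B^{o(1)}\big(\eta+B^{-1+o(1)}\big).$$

Finally, $\mathbb E\eta\le B^{-1/2+o(1)}$. ∎

## References

J. F. Buss, P. C. Kanellakis, P. L. Ragde, and A. A. Shvartsman. Parallel algorithms with processor failures and delays. *Journal of Algorithms*, 20(1), 1996.

J. Dean and S. Ghemawat. MapReduce: Simplified data processing on large clusters. *Communications of the ACM*, 51(1), 2008.

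T. Desautels, A. Krause, and J. W. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *Journal of Machine Learning Research*, 15:4053–4103, 2014.

A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9, 1934.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

K. Kandasamy, A. Krishnamurthy, J. Schneider, and B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. In *AISTATS*, 2018.

P. C. Kanellakis and A. A. Shvartsman. Efficient parallel algorithms can be made robust. *Distributed Computing*, 5, 1992.

P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

M. G. Krein. On a problem of extrapolation of A. N. Kolmogorov. *Doklady Akademii Nauk SSSR*, 46, 1945.

T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. In *ICML*, 2021.

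K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran. Speeding up distributed machine learning using codes. *IEEE Transactions on Information Theory*, 64(3), 2018.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In *AISTATS*, 2022.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *COLT*, 2017.

O. Schlisselberg, M. Zhang, and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

S. Sugiura, I. Takeuchi, and S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.

S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

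S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. In *NeurIPS*, 2021.

S. Vakili, D. Ahmed, A. Bernacchia, and C. Pike-Burke. Delayed feedback in kernel bandits. In *ICML*, 2023.
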